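\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Off-Centre Probes for Optimal Local Backdoor Mitigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A backdoored model is accurate on average but wrong at inputs chosen by an attacker. A local mitigator recovers the clean prediction at any given input from a few queries to such a model. When the clean model is a polynomial of degree $d$ on a convex body in $\R^n$, the known mitigators multiply the error by a factor of order $n^d$. In this paper, we first determine the best possible factor for linear models on every convex body. Up to absolute constants it is the circumradius of the body in isotropic position, and $O(\log^2 n)$ queries attain it. This holds for mean-square error, with arbitrary corruption allowed on a set of measure $c/\log^2 n$. The proof combines off-centre sampling distributions, each controlled by the $L^2$ norm of its density ratio, so that their biases cancel exactly. In addition, we treat polynomials of every fixed degree on a box. There we attain the optimal factor at every input, at most of order $n^{d/2}$, with a constant number of queries and a constant fraction of corruptions.

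\keywords{Trustworthy Machine Learning \and Backdoor Mitigation \and Model Change}
\end{abstract}

\section{Introduction}
\subsection{Background}
Machine learning models are often trained by one party and deployed by another. The deploying party can measure average accuracy, but average accuracy says nothing about one particular input. A dishonest trainer can use this gap to plant a backdoor, and some backdoors are computationally undetectable \cite{GKVZ}.

Mitigation tries to remove a backdoor without detecting it \cite{GSVV}. We are given query access to a model $M$ that is close, on average over the data distribution $\mu$, to a clean model $m$ from a known class. Given an arbitrary input $x$, we must estimate $m(x)$. A \emph{global} mitigator refits the whole model, which takes at least as many queries as there are parameters. A \emph{local} mitigator uses far fewer.

Accuracy is the main weakness of local mitigation. If $M$ and $m$ differ by $\delta$ on average, the known guarantee for linear models in dimension $n$ is an error of order $n\delta$. It is the same for every convex domain and every input. This leaves a basic problem open: \emph{how much accuracy must a mitigator lose on a given domain, and must a local mitigator lose more than a global one?}

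\subsection{Related Works}
The closest work is that of Shafi Goldwasser et al. \cite{GSVV}, who introduced local mitigation. They contract a random sample slightly towards $x$ and extrapolate along the resulting line, which gives Theorem \ref{thm:old} below. They also give a refined linear mitigator for benign random label noise, an assumption that we do not make. Their method descends from program self-correction \cite{BLR} and its approximate versions \cite{EKR,GLRSW}. Correction along low-degree curves is due to Peter Gemmell and Madhu Sudan \cite{GS}. Exact local correction on the Boolean cube, where additive noise plays no role, is studied in \cite{ABPSS,BSS}.

Our starting point comes from the study of counterfactual explanations. Faisal Hamman et al. \cite{Hamman} control a changed model at $x$ by sampling from a Gaussian centred at $x$. Ao Xu and Tieru Wu \cite{XW} measure the model change in $L^2(\mu)$ instead. They observe that \emph{any} sampling distribution $\tilde\mu\ll\mu$ can then be used, at the price
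$$\kappa(\tilde\mu,\mu)=\|d\tilde\mu/d\mu\|_{L^2(\mu)}.$$
Their bound also has a bias term, proportional to the Lipschitz constant and to the distance from the samples to $x$. We use their freedom to choose $\tilde\mu$ repeatedly, picking each new distribution to cancel the bias left by the earlier ones.

Two further ideas are borrowed. The relation between tilts of a measure, transport and the Poincar\'e inequality appears in work on the central limit theorem \cite{CFP,Kl09}. Our analysis of the remaining bias follows that of the randomized Kaczmarz method \cite{SV}.

\subsection{Our Paper's Contributions}
Our results are the following.
\begin{enumerate}
\item For linear models and every log-concave distribution, we give a mitigator with $O(\log^2 n)$ queries. On every convex body, its worst-case error is within an absolute constant of the best achievable with unlimited queries. For symmetric distributions, this is true at every single input.
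\item For polynomials of any fixed degree on a box, we give a mitigator that is optimal at every input, up to a constant depending on the degree. It makes a constant number of queries and tolerates a constant fraction of corruptions. On this domain, it improves the factor $n^d$ of \cite{GSVV} to $n^{d/2}$.
\end{enumerate}

\section{Preliminaries}
We follow the notation of \cite{XW}, except that $n\ge2$ is the dimension and $d\ge1$ is the degree. The data distribution $\mu$ on $\R^n$ is known and has a log-concave density. The main example is the uniform distribution on a convex body. We write $\cP_d$ for the real polynomials of degree at most $d$, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$.

\subsection{Local Mitigation}
\begin{definition}[$(\delta,\varepsilon)$-Change]\label{def:change}
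A measurable function $M$ is a $(\delta,\varepsilon)$-change of $m$ if there is a set $B$ such that
$$\mu(B)\le\varepsilon\qquad\text{and}\qquad\|(M-m)\,\mathbb{I}_{B^c}\|_{L^2(\mu)}\le\delta .$$
\end{definition}
The case $\varepsilon=0$ is the distance used in \cite{XW}. The definition also covers the \emph{cutoff condition}
\begin{align}\label{eq:cutoff}
\mu\big(|M-m|>\delta\big)\le\varepsilon .
\end{align}
In \cite{GSVV}, both $M$ and $m$ are close to the labels in the cutoff sense, which implies (\ref{eq:cutoff}) with doubled parameters. We assume no bound on the coefficients of $m$.

\begin{definition}[Mitigator]
A mitigator for $\cP_d$ at $x$, with tolerance $\varepsilon$ and factor $\Lambda$, is a randomized algorithm whose only access to $m$ is through queries to $M$. For every $\delta\ge0$, every $m\in\cP_d$ and every $(\delta,\varepsilon)$-change $M$ of $m$, its output $\hat m$ must satisfy
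$$\Pr\big(|\hat m-m(x)|\le\Lambda\delta\big)\ge 3/4 .$$
\end{definition}
The median of $O(s)$ independent runs fails with probability at most $2^{-s}$.

\subsection{Log-Concave Distributions}
The problem is invariant under invertible affine maps. Such a map makes $\mu$ \emph{isotropic}, that is, of mean zero and identity covariance. Let $\psi=\psi(\mu)$ be the Poincar\'e constant of the isotropic image, which is the least number such that $\operatorname{Var}\varphi\le\psi\,\E|\nabla\varphi|^2$ for all smooth $\varphi$. Linear functions show that $\psi\ge1$. We use three published facts.
\begin{enumerate}[(F1)]
\item Let $T$ be a real random variable with a log-concave density. If $\E T=0$ and $\E T^2=1$, the density is at most $1$ and $\Pr(T\ge0)\ge1/e$. If $\E T^2\le1$, then $\Pr(|T|>t)\le e^{1-t}$ for $t>1$ \cite[Section 5]{LV}. One-dimensional marginals of $\mu$ are log-concave.
\item Every log-concave $\mu$ on $\R^n$ satisfies $\psi(\mu)\le C\log n$ \cite{Kl23}.
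\item The quadratic transport distance between probability measures satisfies \cite{Peyre}
$$W_2(\mu,\tilde\mu)\le2\sup\Big\{\int\varphi\,d(\tilde\mu-\mu):\int|\nabla\varphi|^2d\mu\le1\Big\}.$$
\end{enumerate}
For isotropic $\mu$, (F3) and the Cauchy--Schwarz and Poincar\'e inequalities give
\begin{align}\label{eq:W2}
W_2(\mu,\tilde\mu)^2\le4\psi\,\big(\kappa(\tilde\mu,\mu)^2-1\big).
\end{align}

\section{Main Results}
\subsection{Probe Identities}
We first identify the benchmark. Define
$$\kappa_d(x)=\max\{p(x):p\in\cP_d,\ \|p\|_{L^2(\mu)}\le1\}.$$
By duality, $\kappa_d(x)$ is the least value of $\kappa(\tilde\mu,\mu)$ over all \emph{signed} measures $\tilde\mu$ with $\int p\,d\tilde\mu=p(x)$ for every $p\in\cP_d$. The function $\kappa_d^{-2}$ is the classical Christoffel function \cite{LPP}. If $\mu$ has mean $\bar x$ and covariance $\Sigma$, then
$$\kappa_1(x)^2=1+(x-\bar x)^\top\Sigma^{-1}(x-\bar x).$$

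\begin{proposition}[Lower Bound]\label{prop:lower}
Every mitigator for $\cP_d$ at $x$ has factor $\Lambda\ge\kappa_d(x)$, whatever its tolerance and number of queries. If it is only required to succeed under (\ref{eq:cutoff}), with $0<\varepsilon<1$, then $\Lambda\ge\sqrt\varepsilon\,\kappa_d(x)$, and for $d=1$ also $\Lambda\ge\kappa_1(x)/\ln(e/\varepsilon)$.
\end{proposition}
\begin{proof}
Let $p$ attain the maximum defining $\kappa_d(x)$. The model $M=0$ is a $(1,0)$-change of both $p$ and $-p$. If $\Lambda<\kappa_d(x)$, the intervals of radius $\Lambda$ around $\pm p(x)$ are disjoint, so they cannot both contain the output with probability $3/4$. Under (\ref{eq:cutoff}), use $\pm\sqrt\varepsilon\,p$ and Chebyshev's inequality, or $\pm p/\ln(e/\varepsilon)$ and (F1). $\hfill\square$
\end{proof}

Independent sampling from the optimal signed measure does not attain this bound, because its sampling error grows with the coefficients of $m$. We therefore ask for an identity that holds for every outcome of the sampling.

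\begin{definition}[Probe Identity, Main Concept]\label{def:probe}
A probe identity for $\cP_d$ at $x$, with mass $W$ and distortion $\kappa_0$, is a random sequence $(c_1,X_1),\ldots,(c_q,X_q)$ in $\R\times\R^n$ with the following properties.
\begin{enumerate}
\item Reproduction condition. Almost surely, $\sum_i c_i\,p(X_i)=p(x)$ for all $p\in\cP_d$.
\item Change-of-measure condition. For each $i$, the conditional law $\tilde\mu$ of $X_i$ given $c_i$ almost surely satisfies $\tilde\mu\ll\mu$ and $\kappa(\tilde\mu,\mu)\le\kappa_0$.
\item Mass condition. $\E\sum_i|c_i|\le W$.
\end{enumerate}
\end{definition}
The probes $X_i$ may depend on one another in any way, and they need not be near $x$.

\subsection{Probabilistic Guarantee}
In our notation, the guarantee of Goldwasser et al. reads as follows.

\begin{theorem}[Mitigation along a Line, {\cite[Section 7]{GSVV}}]\label{thm:old}
Let $\mu$ be uniform on a convex body $K\subset\R^n$ and let $x\in K$. There is an algorithm with at most $C_d$ queries such that, whenever $m\in\cP_d$ and $M$ satisfy (\ref{eq:cutoff}) with $\varepsilon\le c_d$, its output is within $C_d\,n^d\delta$ of $m(x)$ with probability at least $3/4$.
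\end{theorem}

Probe identities give the following guarantee.

\begin{theorem}[Optimal Mitigation of Linear Models, Main Theorem]\label{thm:main}
Let $\mu$ be log-concave on $\R^n$ and put $k=\lceil128\,\psi(\mu)\ln(n+1)\rceil$, so that $k=O(\log^2 n)$. For every $x\in\R^n$ there is a non-adaptive mitigator for $\cP_1$ at $x$ with at most $2k+4$ queries, tolerance $1/(32k)$ and factor
$$C\sqrt{\kappa_1(x)^2+n}.$$
If $\mu$ is symmetric about its mean, the factor is $C\kappa_1(x)$.
\end{theorem}

\begin{corollary}[The Optimal Factor of a Convex Body]\label{cor:body}
Let $\mu$ be uniform on a convex body $K$ and put $\kappa(K)=\max_{x\in K}\kappa_1(x)$. For $\cP_1$, no factor below $\kappa(K)$ is achievable at all $x\in K$, even with unlimited queries. The factor $C\kappa(K)$ is achievable at all $x\in K$ with $O(\log^2 n)$ queries and tolerance $c/\log^2 n$.
\end{corollary}
\begin{proof}
We have $\kappa(K)^2\ge\int\kappa_1^2\,d\mu=n+1$. Now apply Proposition \ref{prop:lower} and Theorem \ref{thm:main}. $\hfill\square$
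\end{proof}

\textbf{Theorems Comparison.} For linear models, Theorems \ref{thm:old} and \ref{thm:main} differ in three ways.
\begin{enumerate}[i.]
\item The factor adapts to the domain. The number $\kappa(K)^2-1$ is the squared radius of $K$ about the origin in isotropic position. Thus $\kappa(K)$ equals $\sqrt{3n+1}$ for a box, $\sqrt{n+3}$ for an ellipsoid and $n+1$ for a simplex, which is the extreme case \cite{KLS}.
\item The factor adapts to the input. For isotropic $Y\sim\mu$, the Poincar\'e inequality gives $\operatorname{Var}|Y|^2\le4\psi n$. Hence $n/2\le|Y|^2\le3n/2$ outside a set of measure $16\psi/n$. On \emph{every} domain, the factor is therefore $O(\sqrt n)$, and optimal, at all but a vanishing fraction of inputs.
\item Theorem \ref{thm:main} uses more queries and has a smaller tolerance, each by a factor $O(\log^2 n)$. If only the cutoff condition is considered, Proposition \ref{prop:lower} shows that at this tolerance the factor in Corollary \ref{cor:body} is optimal up to $O(\log\log n)$. Section \ref{sec:box} removes all of these losses for boxes.
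\end{enumerate}

\begin{remark}
If $\delta$ is known, one can return the point of $[\hat m-\Lambda\delta,\hat m+\Lambda\delta]$ closest to $M(x)$. Whenever the mitigator succeeds, the error is then at most $\min\{|M(x)-m(x)|,2\Lambda\delta\}$. So no accuracy is lost where $M$ was already accurate.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
We need three lemmas. The first is the change-of-measure estimate of \cite{XW}, applied with signed weights.

\begin{lemma}[Deviation Bound]\label{lem:dev}
Consider a probe identity with mass $W$ and distortion $\kappa_0$. Suppose that $\sum_i\Pr(X_i\in B)\le1/8$ whenever $\mu(B)\le\varepsilon$. Then $\hat m=\sum_ic_iM(X_i)$ is a mitigator with tolerance $\varepsilon$ and factor $8\kappa_0W$.
\end{lemma}
\begin{proof}
Let $B$ be as in Definition \ref{def:change} and put $f=|M-m|\,\mathbb I_{B^c}$. With probability at least $7/8$, no probe lies in $B$. In that case, the reproduction condition gives
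$$|\hat m-m(x)|\le\sum_i|c_i|f(X_i).$$
By the Cauchy--Schwarz inequality, $\int f\,d\tilde\mu\le\|f\|_{L^2(\mu)}\,\kappa(\tilde\mu,\mu)$. Hence $\E[f(X_i)\mid c_i]\le\kappa_0\delta$, and the sum above has expectation at most $\kappa_0W\delta$. By Markov's inequality, it exceeds $8\kappa_0W\delta$ with probability at most $1/8$. $\hfill\square$
\end{proof}

The second lemma says that one off-centre probe, coupled to an ordinary sample, removes a definite fraction of any prescribed bias.

\begin{lemma}[Off-Centre Step]\label{lem:step}
Let $\mu$ be isotropic and log-concave, and put $\alpha=1/(4\psi)$. For every unit vector $v$ there is a random pair $(Y,Y')$ such that $Y\sim\mu$, the law of $Y'$ is at most $\frac32\mu$, and
$$\E\,|v-\alpha(Y'-Y)|^2\le1-\frac1{64\psi}.$$
The law of the pair can be chosen to depend measurably on $v$.
\end{lemma}
\begin{proof}
Let $T=\langle Y,v\rangle$ for $Y\sim\mu$, and define
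$$g(y)=\tfrac14\big(\operatorname{sign}\langle y,v\rangle-\E\operatorname{sign}T\big),\qquad\tilde\mu_v=(1+g)\mu .$$
Then $|g|\le1/2$ and $\int g\,d\mu=0$. So $\tilde\mu_v$ is a probability measure bounded by $\frac32\mu$, and $\kappa(\tilde\mu_v,\mu)^2-1=\int g^2d\mu\le1/16$.

Let $(Y,Y')$ be an optimal quadratic coupling of $\mu$ and $\tilde\mu_v$. Such couplings can be selected measurably \cite[Corollary 5.22]{Villani}. Put $D=Y'-Y$. Equation (\ref{eq:W2}) gives $\E|D|^2\le\psi/4$. By (F1), $\Pr(|T|>t)\ge1-2t$, so $\E|T|\ge1/4$. Since $\E T=0$,
$$\E\langle D,v\rangle=\int\langle y,v\rangle g(y)\,d\mu(y)=\tfrac14\E|T|\ge\tfrac1{16}.$$
Therefore $\E|v-\alpha D|^2\le1-\alpha/8+\alpha^2\psi/4=1-1/(64\psi)$. $\hfill\square$
\end{proof}

The third lemma extends the contraction step of \cite{GSVV} to log-concave distributions. We use it only after the bias has become very small.

\begin{lemma}[Closing Step]\label{lem:close}
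Let $\mu$ be isotropic and log-concave, $Y\sim\mu$, $|z|\le1/5$ and $\lambda=1/(n+1)$. Then the law of $(1-\lambda)Y+\lambda z$ is at most $55\mu$.
\end{lemma}
\begin{proof}
Let $\rho$ be the density of $\mu$ and let $S=\sup\rho$. Integrate the inequality $\rho(\frac{y+y_0}2)\ge\sqrt{\rho(y)\rho(y_0)}$ over $y$ and take the supremum over $y_0$. This gives $S<\infty$ and $\int\sqrt\rho\le2^n/\sqrt S$. Put $a=4^{-n}/100$ and consider the convex set $L=\{\rho\ge aS\}$. Then
$$\mu(L^c)\le\sqrt{aS}\int\sqrt\rho\le\tfrac1{10}.$$
If $z\notin L$, some unit vector $u$ satisfies $\langle y,u\rangle\le\langle z,u\rangle\le1/5$ for all $y\in L$. By (F1), this gives $\mu(L^c)\ge1/e-1/5>1/10$, a contradiction. Hence $\rho(z)\ge aS$.

At the point $y'=(1-\lambda)y+\lambda z$, the density of $(1-\lambda)Y+\lambda z$ equals $(1-\lambda)^{-n}\rho(y)$. Meanwhile $\rho(y')\ge\rho(y)^{1-\lambda}(aS)^\lambda\ge a^\lambda\rho(y)$. The density ratio is thus at most
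$$(1+1/n)^n\,a^{-\lambda}\le e\cdot4\cdot25^{1/(n+1)}<55 .$$
This proves the lemma. $\hfill\square$
\end{proof}

We now combine the three lemmas.

\begin{proof}[of Theorem \ref{thm:main}]
The bound on $k$ follows from (F2). We may assume that $\mu$ is isotropic, so $\kappa_1(x)^2=1+|x|^2$. For $p\in\cP_1$, write $\ell(y)=p(y)-p(0)$. We construct a probe identity in three stages.

\emph{Start.} Draw $X_0\sim\mu$. In general, put $r_0=x-X_0$ and $R=\sqrt{\kappa_1(x)^2+n}$. In the symmetric case, put $r_0=x$ and $R=\kappa_1(x)$. Then, respectively,
\begin{align}\label{eq:start}
p(x)=p(X_0)+\ell(r_0)\qquad\text{or}\qquad p(x)=\tfrac12p(X_0)+\tfrac12p(-X_0)+\ell(r_0).
\end{align}
In both cases, $\E|r_0|^2\le R^2$ and $R\ge1$.

\emph{Cancellation.} Write $v_j=r_j/|r_j|$, or a fixed unit vector if $r_j=0$. For $j=0,\ldots,k-1$, conditionally on the past, draw $(Y_j,Y_j')$ from Lemma \ref{lem:step} with $v=v_j$, and set
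$$r_{j+1}=r_j-\alpha|r_j|\,(Y_j'-Y_j).$$
By linearity,
\begin{align}\label{eq:middle}
\ell(r_j)=\alpha|r_j|\,\big(p(Y_j')-p(Y_j)\big)+\ell(r_{j+1}).
\end{align}
Lemma \ref{lem:step} gives $\E|r_j|^2\le(1-\frac1{64\psi})^jR^2$, and hence $\E|r_j|\le(1-\frac1{128\psi})^jR$. By the choice of $k$,
\begin{align}\label{eq:decay}
\sum_{j<k}\E|r_j|\le128\psi R,\qquad\E|r_k|\le\frac R{n+1}.
\end{align}

\emph{Closing.} Draw a fresh $Y\sim\mu$ and put $Z_\pm=(1-\lambda)Y\pm\lambda v_k/5$, where $\lambda=1/(n+1)$. Then
\begin{align}\label{eq:end}
\ell(r_k)=\tfrac52(n+1)|r_k|\,\big(p(Z_+)-p(Z_-)\big).
\end{align}

Equations (\ref{eq:start}), (\ref{eq:middle}) and (\ref{eq:end}) express $p(x)$ through at most $2k+4$ values of $p$. The points and coefficients do not depend on $p$, so the reproduction condition holds. By (\ref{eq:decay}), the mass is at most
$$1+2\alpha\cdot128\psi R+5R\le70R .$$

Each coefficient is determined before its probe is drawn. Given the past at that moment, the law of the probe is at most $55\mu$, by Lemmas \ref{lem:step} and \ref{lem:close}. The same bound then holds given the coefficient alone. A probability measure $\tilde\mu\le55\mu$ has $\kappa(\tilde\mu,\mu)^2\le55$, so the distortion is less than $8$.

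Finally, let $\mu(B)\le1/(32k)$. Since $k\ge128$,
$$\sum_i\Pr(X_i\in B)\le\big(2+\tfrac52k+110\big)\mu(B)\le4k\,\mu(B)\le\tfrac18 .$$
Lemma \ref{lem:dev} now gives a mitigator with factor $4480R$. Its probes do not depend on $M$. $\hfill\square$
\end{proof}

\section{Case Study: Polynomial Models on a Box}\label{sec:box}
\subsection{Problem Setting and Assumptions}
We now allow any fixed degree, and suppose that each feature ranges over an interval.

\paragraph{Assumption 1.} The distribution $\mu$ is uniform on $[-1,1]^n$.

\medskip
By affine invariance, this covers all boxes and parallelepipeds. The optimal factor will be of the order of
$$\Gamma_d(x)=\max\big\{(1+|x|)^a\,n^{b/2}:a,b\in\mathbb Z_{\ge0},\ a+2b\le d\big\}.$$
For $x$ in the box, $\Gamma_d(x)\le(1+\sqrt n)^d$, with equality at the vertices.

\begin{proposition}\label{prop:gamma}
Under Assumption 1, $\kappa_d(x)\ge c_d\,\Gamma_d(x)$ for every $x\in\R^n$.
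\end{proposition}
\begin{proof}
Choose a unit vector $v$ with $\langle x,v\rangle=|x|$. For $a+2b\le d$, put
$$p_{a,b}(y)=(1+\langle y,v\rangle)^a\Big(\frac{n/3-|y|^2}{\sqrt n}\Big)^b .$$
By Hoeffding's inequality, each moment of $\langle Y,v\rangle$ and of $(n/3-|Y|^2)/\sqrt n$ is bounded independently of $n$ and $v$. Hence $\|p_{a,b}\|_{L^2(\mu)}\le C_d$. If $|x|^2\le n/6$, then $p_{a,b}(x)\ge6^{-b}(1+|x|)^an^{b/2}$, and we maximize over $(a,b)$. Otherwise $\sqrt n\le\sqrt6\,|x|$, so $\Gamma_d(x)\le C_d(1+|x|)^d=C_d\,p_{d,0}(x)$. $\hfill\square$
\end{proof}

\subsection{Theoretical Result}
\begin{theorem}[Optimal Mitigation of Polynomial Models]\label{thm:box}
Suppose that Assumption 1 holds, and put $q=(d+1)^2(\lfloor d/2\rfloor+1)(6d+1)$. For every $x\in\R^n$ there is a non-adaptive mitigator for $\cP_d$ at $x$ with $q$ queries, tolerance $1/(16q)$ and factor $C_d\,\Gamma_d(x)$. At this tolerance, no algorithm has a factor below $c_d\,\Gamma_d(x)$, even with unlimited queries and even under the cutoff condition (\ref{eq:cutoff}). In particular, the optimal factor valid on the whole box is of order $n^{d/2}$.
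\end{theorem}

The probes lie on random closed curves. Let $P_1,\ldots,P_n$ be independent and uniform on the unit sphere $S^2\subset\R^3$. For $\theta\in\mathbb C$, define
$$Y_i(\theta)=P_{i1}\cos\theta+P_{i2}\sin\theta,\qquad\dot Y_i(\theta)=-P_{i1}\sin\theta+P_{i2}\cos\theta,\qquad H_i=P_{i3}.$$
For real $\theta$, the vector $(Y_i(\theta),\dot Y_i(\theta),H_i)$ is a rotation of $P_i$. By Archimedes' theorem, each coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$, so $Y(\theta)\sim\mu$.

A translation of $Y(\theta)$ would push some of its mass out of the box. The next lemma performs the translation at a \emph{complex} value of $\theta$, while the real points of the curve stay inside. We write $\mathrm i$ for the imaginary unit.

\begin{lemma}[Deformed Curve]\label{lem:curve}
There is an absolute constant $C_0$ with the following property. Let $\phi,s,t\in\R$ and $\zeta=\phi+\mathrm i\operatorname{arsinh}1$, and suppose that $\eta_i:=|s|+|tx_i|\le1/(2C_0)$ for all $i$. Then there is a random curve $X(\theta)$, whose coordinates are real trigonometric polynomials of degree at most $3$, such that
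$$X(\zeta)=(1+s)Y(\zeta)+tx .$$
Moreover, for every real $\theta$, the law $\tilde\mu$ of $X(\theta)$ satisfies $\tilde\mu\ll\mu$ and
$$\kappa(\tilde\mu,\mu)^2\le\exp\Big(4C_0^2\sum_i\eta_i^2\Big).$$
\end{lemma}
\begin{proof}
We build the coordinate $X_i$ from $P_i$ alone. The function $\dot Y_i$ is a sinusoid of amplitude $\sqrt{1-H_i^2}$. Since $|\sin(u+\mathrm iy)|^2=\sin^2u+\sinh^2y$ for real $u,y$, we get $|\dot Y_i(\zeta)|^2\ge1-H_i^2$. Hence
$$\Delta:=|\dot Y_i(\zeta)|^4+H_i^4\ge\tfrac12 .$$
Put
$$w=sY_i(\zeta)+tx_i,\qquad A_1=w\,\overline{\dot Y_i(\zeta)}^{\,2}/\Delta,\qquad A_2=wH_i^2/\Delta .$$
For $z\in\mathbb C$, let $[z](\theta)=\operatorname{Re}z+\operatorname{Im}z\cdot\sin(\theta-\phi)$. This is a real trigonometric polynomial of degree at most $1$, and $[z](\zeta)=z$. Define
$$X_i(\theta)=Y_i(\theta)+\dot Y_i(\theta)^2\,[A_1](\theta)+H_i^2\,[A_2](\theta).$$
Its degree is at most $3$, and $X_i(\zeta)=Y_i(\zeta)+w$, as required.

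Now fix a real $\theta$ and use cylindrical coordinates
$$\big(Y_i(\theta),\dot Y_i(\theta),H_i\big)=\big(u,\sqrt{1-u^2}\cos\omega,\sqrt{1-u^2}\sin\omega\big).$$
Here $u$ is uniform on $[-1,1]$ and independent of $\omega$. In these coordinates,
$$X_i(\theta)=u+(1-u^2)\,G(u,\omega),\qquad G=\cos^2\omega\,[A_1](\theta)+\sin^2\omega\,[A_2](\theta).$$
As functions of $P_i\in S^2$, both $A_1$ and $A_2$ are ratios of polynomials of bounded degree. The numerators have coefficients $O(\eta_i)$. The denominator has coefficients $O(1)$ and is at least $1/2$. So $[A_1](\theta)$, $[A_2](\theta)$ and their gradients on $S^2$ are bounded by $C\eta_i$. Since $|\partial P_i/\partial u|=(1-u^2)^{-1/2}$, it follows that
$$\Big|\frac{\partial}{\partial u}\big((1-u^2)G\big)\Big|\le2C\eta_i+C\eta_i\sqrt{1-u^2}\le C_0\eta_i\le\tfrac12,\qquad C_0:=3C .$$
For fixed $\omega$, the map $u\mapsto u+(1-u^2)G$ fixes $\pm1$ and has derivative within $C_0\eta_i$ of $1$. It is therefore a bijection of $[-1,1]$, and it sends the uniform law to a law whose relative density is within $2C_0\eta_i$ of $1$. Averaging over $\omega$ preserves this bound. The relative density has mean $1$, so its second moment is at most $1+4C_0^2\eta_i^2$. Multiplying over the independent coordinates proves the lemma. $\hfill\square$
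\end{proof}

\begin{proof}[of Theorem \ref{thm:box}]
The lower bound follows from Propositions \ref{prop:lower} and \ref{prop:gamma}. For the upper bound, we construct a probe identity by three interpolations.

\emph{Step 1: from $x$ to averages over curves.} For $p\in\cP_d$, $\sigma\ge-1$ and $t\in\R$, put
$$F(\sigma,t)=\frac1{2\pi}\int_0^{2\pi}p\big(\sqrt{1+\sigma}\,Y(\theta)+tx\big)\,d\theta .$$
Because $Y(\theta+\pi)=-Y(\theta)$, the terms of odd degree in $Y$ integrate to zero. The terms of degree $2b$ in $Y$ carry the factor $(1+\sigma)^b$ and have degree at most $d-2b$ in $t$. Hence
$$F(\sigma,t)=\sum_{a+2b\le d}f_{ab}\,t^a\sigma^b,\qquad p(x)=F(-1,1)=\sum_{a+2b\le d}(-1)^bf_{ab}.$$
Let $\gamma>0$ depend only on $d$; we choose it below. Put $\sigma_0=\gamma/\sqrt n$ and $t_0=\gamma/(1+|x|)$, and consider the grid
$$\mathcal G=\{0,\sigma_0,\ldots,\lfloor d/2\rfloor\sigma_0\}\times\{0,t_0,\ldots,dt_0\}.$$
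By Lagrange interpolation, $f_{ab}\,t_0^a\sigma_0^b$ is a linear combination of the values of $F$ on $\mathcal G$, with coefficients depending only on $a,b,d$. So there are deterministic real weights, independent of $p$, with
\begin{align}\label{eq:grid}
p(x)=\sum_{(\sigma,t)\in\mathcal G}w_{\sigma,t}\,F(\sigma,t),\qquad\sum_{(\sigma,t)\in\mathcal G}|w_{\sigma,t}|\le C_d\,\Gamma_d(x).
\end{align}

\emph{Step 2: from averages to complex points.} Let $\zeta_j=\frac{2\pi j}{d+1}+\mathrm i\operatorname{arsinh}1$ for $0\le j\le d$. The integrand defining $F$ is a trigonometric polynomial of degree at most $d$, and $\sum_je^{\mathrm il\zeta_j}=0$ for integers $l$ with $0<|l|\le d$. Therefore
\begin{align}\label{eq:complex}
F(\sigma,t)=\frac1{d+1}\sum_{j=0}^dp\big(\sqrt{1+\sigma}\,Y(\zeta_j)+tx\big).
\end{align}

\emph{Step 3: from complex points to real probes.} For each $(\sigma,t)\in\mathcal G$ and each $j$, apply Lemma \ref{lem:curve} with $\zeta=\zeta_j$ and $s=\sqrt{1+\sigma}-1\in[0,\sigma]$. Call the resulting curve $X^{\sigma,t,j}$. We have
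$$\sum_i\eta_i^2\le2n\sigma^2+2t^2|x|^2\le4d^2\gamma^2 .$$
Choose $\gamma$ so small that the hypothesis of the lemma holds and its conclusion gives
\begin{align}\label{eq:chi}
\kappa(\tilde\mu,\mu)^2-1\le\frac1{16q}.
\end{align}
The function $\theta\mapsto p(X^{\sigma,t,j}(\theta))$ is a trigonometric polynomial of degree at most $3d$. It is determined by its values at $\theta_l=\frac{2\pi l}{6d+1}$ for $0\le l\le6d$. Thus there are complex numbers $\beta_{jl}$, depending only on $j,l,d$, with
\begin{align}\label{eq:real}
p\big(\sqrt{1+\sigma}\,Y(\zeta_j)+tx\big)=p\big(X^{\sigma,t,j}(\zeta_j)\big)=\sum_{l=0}^{6d}\beta_{jl}\,p\big(X^{\sigma,t,j}(\theta_l)\big).
\end{align}

Combining (\ref{eq:grid}), (\ref{eq:complex}) and (\ref{eq:real}), and taking real parts, we obtain
$$p(x)=\sum_{(\sigma,t)\in\mathcal G}\ \sum_{j=0}^d\ \sum_{l=0}^{6d}\frac{w_{\sigma,t}\operatorname{Re}\beta_{jl}}{d+1}\;p\big(X^{\sigma,t,j}(\theta_l)\big)\qquad\text{for all }p\in\cP_d .$$
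This is a probe identity with $q$ probes and deterministic coefficients. Its mass is at most $C_d\,\Gamma_d(x)$ and its distortion is at most $2$. If $\mu(B)\le1/(16q)$, then by (\ref{eq:chi}) and the Cauchy--Schwarz inequality, the law $\tilde\mu$ of each probe satisfies
$$\tilde\mu(B)\le\mu(B)+\sqrt{\big(\kappa(\tilde\mu,\mu)^2-1\big)\,\mu(B)}\le\frac1{8q}.$$
Lemma \ref{lem:dev} completes the proof. $\hfill\square$
\end{proof}

This mitigator is explicit. Its probes and coefficients are computed with $O_d(n)$ operations on real numbers.

\section{Conclusion}
We have shown that the accuracy lost in backdoor mitigation is governed by the change-of-measure cost $\kappa$ of \cite{XW}, minimized over signed measures that reproduce the model class. For linear models on any convex body, $O(\log^2 n)$ queries achieve the worst-case accuracy of unlimited queries, up to an absolute constant. For polynomials of fixed degree on a box, a constant number of queries achieves the optimal accuracy at every input.

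\textbf{Future Work.} Several questions are not settled here. We do not know whether Theorem \ref{thm:main} holds with a constant number of queries and constant tolerance on every convex body. We also do not know whether its $\sqrt n$ term can be removed near the mean of an asymmetric distribution. The theorem bounds queries only, since its proof uses optimal couplings whose computational cost we have not analysed. Finally, for degree at least two, the optimal local factor on a general convex body remains open.

\begin{thebibliography}{99}
\bibitem{ABPSS} Amireddy, P., Behera, A.R., Paraashar, M., Srinivasan, S., Sudan, M.: Low degree local correction over the Boolean cube. In: SODA (2025). arXiv:2411.07374
\bibitem{BSS} Bafna, M., Srinivasan, S., Sudan, M.: Local decoding and testing of polynomials over grids. Random Structures \& Algorithms \textbf{57} (2020). arXiv:1709.06036
\bibitem{BLR} Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. Journal of Computer and System Sciences \textbf{47} (1993)
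\bibitem{CFP} Courtade, T.A., Fathi, M., Pananjady, A.: Existence of Stein kernels under a spectral gap, and discrepancy bounds. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques \textbf{55} (2019)
\bibitem{EKR} Erg\"un, F., Kumar, S.R., Rubinfeld, R.: Checking approximate computations of polynomials and functional equations. SIAM Journal on Computing \textbf{31} (2001)
\bibitem{GLRSW} Gemmell, P., Lipton, R., Rubinfeld, R., Sudan, M., Wigderson, A.: Self-testing/correcting for polynomials and for approximate functions. In: STOC (1991)
\bibitem{GS} Gemmell, P., Sudan, M.: Highly resilient correctors for polynomials. Information Processing Letters \textbf{43} (1992)
\bibitem{GKVZ} Goldwasser, S., Kim, M.P., Vaikuntanathan, V., Zamir, O.: Planting undetectable backdoors in machine learning models. In: FOCS (2022). arXiv:2204.06974
\bibitem{GSVV} Goldwasser, S., Shafer, J., Vafa, N., Vaikuntanathan, V.: Oblivious defense in ML models: backdoor removal without detection. In: STOC (2025). arXiv:2411.03279
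\bibitem{Hamman} Hamman, F., Noorani, E., Mishra, S., Magazzeni, D., Dutta, S.: Robust counterfactual explanations for neural networks with probabilistic guarantees. In: ICML (2023)
\bibitem{KLS} Kannan, R., Lov\'asz, L., Simonovits, M.: Isoperimetric problems for convex bodies and a localization lemma. Discrete \& Computational Geometry \textbf{13} (1995)
\bibitem{Kl09} Klartag, B.: A Berry--Esseen type inequality for convex bodies with an unconditional basis. Probability Theory and Related Fields \textbf{145} (2009)
\bibitem{Kl23} Klartag, B.: Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica (2023)
\bibitem{LPP} Lasserre, J.B., Pauwels, E., Putinar, M.: The Christoffel--Darboux Kernel for Data Analysis. Cambridge University Press (2022)
\bibitem{LV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures \& Algorithms \textbf{30} (2007)
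\bibitem{Peyre} Peyre, R.: Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM: Control, Optimisation and Calculus of Variations \textbf{24} (2018)
\bibitem{SV} Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. Journal of Fourier Analysis and Applications \textbf{15} (2009)
\bibitem{Villani} Villani, C.: Optimal Transport: Old and New. Springer (2009)
\bibitem{XW} Xu, A., Wu, T.: Generally-occurring model change for robust counterfactual explanations. arXiv:2407.11426 (2024)
\end{thebibliography}

\end{document}
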